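\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\Bx}{Box}

\title{The Price of Attribution Robustness Is Logarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution attacks change the explanation of a prediction while leaving the prediction intact. Existing upper bounds measure this effect for a given model. They do not say whether a model with robust predictions can always be given robust explanations, and their general $\ell_\infty$ versions lose a factor $\sqrt d$ in the input dimension. We determine the true price. Every classifier can be replaced by a smooth one whose robust radius is at most $r$ smaller at each input, and whose $\ell_1$-normalized saliency map moves by $O(\eps\log d/r)$ under all $\ell_\infty$ perturbations of size $\eps$. The bound holds on the entire decision boundary and, more generally, outside a set of density $3^{-d}$. The factor $\log d$ is necessary even against attacks that leave the model output exactly unchanged. The proof shows that the Hessian can always be dominated, as a quadratic form, by the diagonal matrix of the saliency map. This gives certificates that need neither local linearity nor a Hessian computation. For networks certified by interval propagation, an explicit construction stabilizes every pixel separately. For general classifiers, such pixelwise domination has a polynomial price.
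\end{abstract}

\section{Introduction}
Gradient-based attributions are a standard way to show which input features drive a prediction \cite{simonyan,ig}. They are also easy to attack. An imperceptible perturbation can rearrange an attribution without changing the predicted label \cite{ghorbani,dombrowski}, and training against label attacks does not by itself certify the attribution.

Wang and Kong \cite{wk23} formulated the worst-case attribution deviation under a norm constraint and a label constraint, and bounded it for locally linear attributions. Their first $\ell_\infty$ bound contains a factor $\sqrt d$. They argue that a second bound is tighter because the Jacobian of the attribution is dominated by its diagonal, whose leading term is an averaged gradient. This property is supported by heat maps and a limiting argument. Their work raises two questions. How small can the worst-case deviation be made without giving up robust predictions? And is diagonal domination an accident of some trained networks, or can it always be arranged?

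We answer both questions, with no assumption on the classifier or the data. The main difficulty is that attributions are read after normalization. A small Hessian is then not enough: it must be small \emph{relative to the gradient}, and the gradient must not vanish anywhere on a decision boundary of arbitrary topology. We lift the classifier to a monotone function of $2d$ interval endpoints, smooth that function by a concave envelope in exponential coordinates, and return to the input space in a way that allows no cancellation. The results are the following.
\begin{itemize}
\item The best worst-case deviation that can be guaranteed at a cost of $r$ in robust radius is $\Theta(\min\{1,\eps\log d/r\})$ (Theorem~\ref{thm:main}).
\item Every bounded function has a smooth approximation whose Hessian is dominated by $O(\log d/r)$ times the diagonal matrix of its absolute gradient, up to a small floor (Theorem~\ref{thm:universal}). Its deviations can be certified from one saliency map.
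\item The factor $\log d$ is present in every classifier that has a bounded class region, and the label constraint does not remove it (Theorem~\ref{thm:lower}).
\item Row-by-row domination also controls cosine distance and pixel ranks. It can be achieved explicitly for interval-certified networks (Theorem~\ref{thm:ibp}), but costs $d^{\Omega(1)}$ in general (Theorem~\ref{thm:row}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:form} formulates the problem and states its solution. Section~\ref{sec:bounds} develops the bounds, and Section~\ref{sec:concl} discusses their limits. The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries and related works}\label{sec:prelim}
Throughout, $d\ge2$, $B(x,r)$ is the closed $\ell_\infty$ ball in $\R^d$, $\one$ is the all-one vector, and $C$ denotes absolute constants. A \emph{classifier} is an arbitrary map $c:\R^d\to\{0,1\}$; more classes are treated in Section~\ref{sec:universal}. It is \emph{$r$-robust at $x$} if it is constant on $B(x,r)$. A \emph{score} is a $C^1$ function $f:\R^d\to\R$. It predicts the label $1$ when $f\ge\frac12$, and its decision boundary is $\Sigma_f=\{f=\frac12\}$. A function is \emph{monotone} if it is nondecreasing in each coordinate.

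\subsection{Model attribution}
The saliency map is $g=\nabla f$, its Jacobian is $H=\nabla^2f$, and the normalized map is $\nu=g/\|g\|_1$. We compare normalized maps in $\ell_1$, the norm dual to the attack norm. If $\|\nu(x')-\nu(x)\|_1\le\theta$, then the share of absolute importance given to any set of pixels changes by at most $\theta/2$. Such shares are what the top-$k$ and targeted attacks of \cite{ghorbani} optimize.

Integrated gradients with baseline $a$ is $\IG(x)=(x-a)\odot\int_0^1g(a+\alpha(x-a))\,d\alpha$, where $\odot$ is the entrywise product. It is complete: $\sum_i\IG_i(x)=f(x)-f(a)$ \cite{ig}.

\subsection{Attribution robustness}
Dombrowski et al.\ \cite{dombrowski} and Wang et al.\ \cite{smoothed} trace fragile attributions to curvature, and \cite{normal} studies the normals of decision boundaries as attributions. Robust training \cite{chen} reduces deviations empirically, and Wicker et al.\ \cite{wicker} certify a given network by propagating intervals through its gradient. Randomized smoothing gives $\ell_2$ certificates for top-$k$ overlap \cite{levine}, cosine similarity \cite{wk24} and individual pixels \cite{anani}. Converting these to $\ell_\infty$ costs $\sqrt d$, and similar losses are known to be inherent in the randomized smoothing of labels \cite{blum,yang}. The certificates also degenerate where the smoothed map is small or has near ties. We know of no earlier guarantee for normalized saliency on the whole decision boundary of a general classifier.

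\subsection{Smooth approximation}
Lasry and Lions \cite{ll} smooth nonconvex functions on a Hilbert space with no dimensional loss. Ilmanen's lemma inserts a smooth function between a semiconvex and a semiconcave one. It can be proved by taking envelopes \cite{fz}, and Kry\v{s}tof \cite{krystof} extended it to normed spaces. Our Lemma~\ref{lem:monotone} adapts this envelope idea. Applied to a smooth renorming of $\ell_\infty^d$, the known lemma already gives an \emph{absolute} polylogarithmic bound on the Hessian. It gives no bound relative to the gradient and does not keep critical points off the boundary. Quantitative Sard theorems \cite{yomdin} can do the latter, but their constants are at least exponential in $d$. Coordinatewise stability of gradients has been studied for approximations of norms by Kesselheim et al.\ \cite{kms}. Our functions need not be convex or even continuous.

\section{Formulation of the optimal upper bound for attribution deviations}\label{sec:form}
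Following \cite{wk23}, the worst-case deviation of a score $f$ at $x$ is
\[
T_f(\eps;x)=\sup\big\{\|\nu(x+\delta)-\nu(x)\|_1:\ \|\delta\|_\infty\le\eps,\ f\text{ gives $x$ and $x+\delta$ the same label}\big\}.
\]
The distance is counted as $2$, its largest possible value, if either gradient vanishes. We optimize over all models that keep the robust predictions of a given classifier.

\begin{definition}[Optimal upper bound]
A score $f$ is an \emph{$r$-surrogate} of $c$ if, at every $x$ where $c$ is $r$-robust, $f(x)\neq\frac12$ and $f$ predicts $c(x)$. The \emph{optimal upper bound for attribution deviations} is
\[
T^*(\eps,r,d)=\sup_{c}\ \inf_{f\text{ an $r$-surrogate of }c}\ \sup_{x\in\Sigma_f}T_f(\eps;x).
\]
\end{definition}

Passing to a surrogate reduces the robust radius of each input by at most $r$. We test the surrogate on its decision boundary because stability cannot be faked there. Deep inside a class, a constant plus a tiny linear function has a perfectly stable normalized map. On the boundary, $\nu$ is the normal vector and is determined by the predicted labels. Our upper bound will also hold at nearly all other points.

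\begin{theorem}\label{thm:main}
For all $d\ge4$ and $\eps,r>0$,
\[
\frac1C\min\Big\{1,\frac{\eps\log d}{r}\Big\}\le T^*(\eps,r,d)\le C\min\Big\{1,\frac{\eps\log d}{r}\Big\}.
\]
\end{theorem}

Geometrically, any two sets at $\ell_\infty$ distance $1$ can be separated by a hypersurface whose curvature in that norm is $O(\log d)$, and this order is optimal.

\section{Diagonally dominated upper bounds for attribution deviations}\label{sec:bounds}
\subsection{Upper bound without local linearity}
There are two natural ways to say that the Jacobian of a saliency map is dominated by the diagonal matrix of the map itself.

\begin{definition}[Domination]
Let $f$ be $C^2$, let $\gamma\ge0$, and put $w_i(x)=|g_i(x)|+\gamma$. We call $f$ \emph{$(L,\gamma)$-dominated} if
\[
-L\diag w(x)\preceq H(x)\preceq L\diag w(x)\qquad\text{for all }x,
\]
and \emph{$(L,\gamma)$-row-dominated} if $\sum_j|H_{ij}(x)|\le Lw_i(x)$ for all $x$ and $i$. A point $x$ is \emph{regular} if $\|g(x)\|_1\ge d^2\gamma>0$.
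\end{definition}

Row domination implies domination, since $|v_iv_j|\le(v_i^2+v_j^2)/2$. The floor $\gamma$ lets partial derivatives change sign. It is negligible at a regular point, where
\begin{equation}\label{eq:regular}
\|w(x)\|_q\le(1+1/d)\|g(x)\|_q\le\tfrac32\|g(x)\|_q\qquad(q=1,2).
\end{equation}

\begin{proposition}\label{prop:cert}
Let $f$ be $(L,\gamma)$-dominated. For all $x$ and $\delta$, the difference $\Delta=g(x+\delta)-g(x)$ satisfies
\begin{align}
\|\Delta\|_1&\le\big(e^{L\|\delta\|_\infty}-1\big)\|w(x)\|_1,\label{eq:l1}\\
\|\Delta\|_2&\le\big(e^{L\min\{\|\delta\|_2,\ d^{1/4}\|\delta\|_\infty\}}-1\big)\|w(x)\|_2.\label{eq:l2}
\end{align}
If $f$ is $(L,\gamma)$-row-dominated, then also
\begin{equation}\label{eq:pixel}
|\Delta_i|\le\big(e^{L\|\delta\|_\infty}-1\big)w_i(x)\qquad\text{for every }i.
\end{equation}
\end{proposition}
\begin{proof}
As $H$ is symmetric, domination gives $|u^\top H\delta|\le L(\sum_iw_iu_i^2)^{1/2}(\sum_iw_i\delta_i^2)^{1/2}$. Hence
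\[
\|H\delta\|_1\le L\|w\|_1\|\delta\|_\infty,\qquad
\|H\delta\|_2\le L\min\Big\{\|w\|_\infty\|\delta\|_2,\ \sqrt{\|w\|_\infty\|w\|_1}\,\|\delta\|_\infty\Big\}.
\]
Row domination gives $|(H\delta)_i|\le Lw_i\|\delta\|_\infty$. Use $\|w\|_\infty\le\|w\|_2$ and $\|w\|_1\le\sqrt d\|w\|_2$. In all three cases we obtain $\|H\delta\|\le\lambda\|w\|$ everywhere, for the relevant norm or seminorm and the stated exponent $\lambda$. Thus $y(t)=\|g(x+t\delta)-g(x)\|$ satisfies $y(t)\le\lambda\int_0^t(\|w(x)\|+y(s))\,ds$, and Gr\"onwall's inequality finishes the proof.
\end{proof}

Normalization at most doubles a relative error. So \eqref{eq:regular} and \eqref{eq:l1} give
\begin{equation}\label{eq:T}
T_f(\eps;x)\le3(e^{L\eps}-1)\qquad\text{at every regular point }x.
\end{equation}
The label constraint has not been used.

\subsection{Upper bound for arbitrary classifiers without the label constraint}\label{sec:universal}
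A bounded class region contains a critical point of the score, so some points must fail to be regular. We confine them to a fixed union of small cubes of density $3^{-d}$,
\[
Z_r=\big\{x:\ \dist(x_i,\tfrac r4\Z)<\tfrac r{24}\text{ for all }i\big\}.
\]

\begin{theorem}\label{thm:universal}
Let $h:\R^d\to[0,1]$ be any function, $r>0$ and $0<\eta\le\frac14$. There are a $C^2$ score $f$, a floor $\gamma>0$ and $L\le C\log(d/\eta)/r$ such that:
\begin{enumerate}
\item[(i)] $h(x)-\eta\le f(x)\le\sup_{B(x,r)}h+\eta$ for all $x$;
\item[(ii)] $f$ is $(L,\gamma)$-dominated, $\|w\|_1\le L$ everywhere, and every point outside $Z_r$ is regular;
\item[(iii)] on $Z_r$, the values of $f$ are within $\eta$ of the closure of the range of $h$.
\end{enumerate}
\end{theorem}

Take $h=c$ and $\eta=\frac14$. Then $f$ is an $r$-surrogate by (i). By (iii), $|f-\frac12|\ge\frac14$ on $Z_r$, so \emph{the whole decision boundary is regular}. The construction can be translated, and averaging over translations shows that any given data distribution can be made to put mass at most $3^{-d}$ on the exceptional set.

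For $c:\R^d\to\{1,\dots,k\}$, take $h=c/k$ and $\eta=1/(4k)$, and use the logits $f_y=ykf-y^2/2$. The predicted label is the one nearest to $kf$, so it equals $c(x)$ at every $r$-robust point, and the top logits never tie on $Z_r$. Every margin $f_y-f_{y'}$ with $y\ne y'$ has normalized saliency $\pm\nu$. The same guarantees therefore hold with $\log(dk)$ in place of $\log d$.

The key to Theorem~\ref{thm:universal} is the monotone case, in which no floor is needed.

\begin{lemma}\label{lem:monotone}
Let $K:\R^n\to[0,1]$ be monotone and let $\beta,s>0$. There is a smooth, monotone, $(\beta,0)$-dominated function $G:\R^n\to[0,1]$ with
\[
K(t-2s\one)-ne^{-\beta s}\le G(t)\le K(t+2s\one)+ne^{-\beta s}\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Exponentials of vectors are taken entrywise. We construct a function that is convex in the variable $e^{-\beta t}$ and concave in the variable $e^{\beta t}$. Put
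\[
P(t)=\sup_{a\in\R^n}\max\Big\{0,\ K(a)-\sum_je^{\beta(a_j-t_j)}\Big\}.
\]
This function is monotone. It is convex in $e^{-\beta t}$, being a supremum of affine functions of that variable. If some $a_j>t_j$, the sum exceeds $1$, and otherwise $K(a)\le K(t)$. Hence $0\le P\le K$. The choice $a=t-s\one$ gives $P(t)\ge K(t-s\one)-ne^{-\beta s}$.

Next, put
\[
G_0(t)=\sup_\xi\ \E\,P(t+\xi),
\]
where $\xi$ ranges over finitely supported random vectors with $\E e^{\beta\xi_j}=1$ for all $j$. In the variable $e^{\beta t}$ this is the concave envelope of $P$, so it is concave and continuous on $(0,\infty)^n$. The admissible $\xi$ do not depend on $t$, and a translation of $t$ acts linearly on $e^{-\beta t}$. Therefore $G_0$ is still convex in $e^{-\beta t}$, and still monotone. Taking $\xi=0$ gives $G_0\ge P$. Markov's inequality gives $\Pr(\max_j\xi_j>s)\le ne^{-\beta s}$, so $G_0(t)\le K(t+s\one)+ne^{-\beta s}$.

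Let $G$ be the convolution of $G_0$ with a smooth probability density supported in $[-s,s]^n$. Averaging translates preserves monotonicity and both convexity properties, and gives the stated bounds. Finally, if $G(t)=\Gamma_\pm(y)$ with $y=e^{\pm\beta t}$, the chain rule gives
\[
\nabla^2G=\beta^2\diag(y)\,\nabla^2\Gamma_\pm\,\diag(y)\pm\beta\diag(\nabla G).
\]
Since $\Gamma_+$ is concave and $\Gamma_-$ is convex, $-\beta\diag\nabla G\preceq\nabla^2G\preceq\beta\diag\nabla G$.
\end{proof}

For a general $h$, the supremum of $h$ over a box is monotone in the $2d$ outward positions of its faces. Substituting a box centered at $x$ would not suffice, because the contributions of opposite faces could cancel in the gradient and not in the Hessian. We instead let the two faces of each coordinate advance in turns, along staircases. Appendix~\ref{app:universal} carries this out.

For integrated gradients, completeness removes the need for an exceptional set.

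\begin{corollary}
The score of Theorem~\ref{thm:universal} satisfies, for all $x$, $\delta$ and baselines $a$,
\[
\|\IG(x+\delta)-\IG(x)\|_1\le\big(L+\tfrac12L^2\|x-a\|_\infty\big)\|\delta\|_\infty .
\]
If $h=c$ is $r$-robust at $a$ and $f$ predicts the other label at $x$, then $\|\IG(x)\|_1\ge\frac14$.
\end{corollary}
\begin{proof}
By (ii), $\|g\|_1\le L$ and $\|H\delta\|_1\le L^2\|\delta\|_\infty$ everywhere. Changing the factor $x-a$ contributes the first term, and moving the point of parameter $\alpha$ by $\alpha\delta$ contributes the second. Completeness and (i) give $\|\IG(x)\|_1\ge|f(x)-f(a)|\ge\frac14$.
\end{proof}

\subsection{Lower bound with the label constraint}
The next result applies to every score that encloses a point within a cube. Its attack keeps the score exactly constant.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $m=\lfloor\frac12\log_2d\rfloor$. Let $f$ be a score with $f(x_0)>\frac12$ and $f<\frac12$ on the boundary of $B(x_0,R)$, and suppose $g\ne0$ on $\Sigma=\Sigma_f\cap B(x_0,R)$. For every $\eps>0$ there are $x,x'\in\Sigma$ with
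\[
\|x'-x\|_\infty\le\eps\qquad\text{and}\qquad\|\nu(x')-\nu(x)\|_1\ge\min\Big\{\frac13,\frac{m\eps}{48R}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows that a boundary whose normal turns more slowly would contain a path leaving the cube. It is a hypersurface version of the classical obstruction to smooth bump functions on $c_0$ \cite{wells}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:universal} with $h=c$ and $\eta=\frac14$, and combine \eqref{eq:T} with $T_f\le2$. For the lower bound, let $c$ be the indicator of $B(0,r)$. Every $r$-surrogate has $f(0)>\frac12$ and $f<\frac12$ on the boundary of $B(0,3r)$. If $g$ vanishes somewhere on $\Sigma_f$, the deviation there is $2$. Otherwise Theorem~\ref{thm:lower} applies with $R=3r$, and its two points have the same label.
\end{proof}

\subsection{Upper bound based on cosine distance and pixel ranks}
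If $\|\Delta\|_2\le\theta\|g(x)\|_2$ with $\theta<1$, the cosine distance between the two maps is at most $1-\sqrt{1-\theta^2}$ \cite[Corollary 2]{wk23}. By \eqref{eq:regular} and \eqref{eq:l2}, our surrogate is therefore cosine-stable at regular points under $\ell_2$ attacks of size $r/(C\log d)$, and under $\ell_\infty$ attacks of size $r/(Cd^{1/4}\log d)$.

Row domination removes the factor $d^{1/4}$. It also certifies ranks. Applying \eqref{eq:pixel} in both directions shows that each $w_i$ changes by a factor of at most $e^{L\eps}$, so two pixels with $w_i(x)>e^{2L\eps}w_j(x)$ cannot be swapped. Counting the remaining pairs bounds Kendall's rank correlation. We now obtain row domination for a standard family of certified models.

A \emph{fixed-point network} is a directed acyclic graph with input neurons $z_i=\varphi_i(x_i)$ and other neurons $z_v=\varphi_v(\sum_ua_{vu}z_u)$. The weights are integers with $\sum_u|a_{vu}|\le W$. Each $\varphi$ is an arbitrary nondecreasing function into $\{0,\dots,Q\}$, which covers biases, rescaling and quantized ReLUs. The output lies in $\{0,1\}$. The depth $D$ is the largest number of non-input neurons on a path, and we take $D,W,Q\ge1$. Interval bound propagation (IBP) \cite{mirman,gowal} starts from the values of $\varphi_i$ at the endpoints of a box and computes
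\[
\overline z_v=\varphi_v\Big(\sum_{a_{vu}>0}a_{vu}\overline z_u+\sum_{a_{vu}<0}a_{vu}\underline z_u\Big),\qquad
\underline z_v=\varphi_v\Big(\sum_{a_{vu}>0}a_{vu}\underline z_u+\sum_{a_{vu}<0}a_{vu}\overline z_u\Big).
\]
It \emph{certifies $x$ at radius $r$} if the two output bounds for $B(x,r)$ agree.

\begin{theorem}\label{thm:ibp}
Let $c$ be a fixed-point network with $N$ neurons, and let $r>0$. There is an explicit $C^2$ score $f$ with $|f-c|\le\frac14$ at every input that IBP certifies at radius $r$. For some $\gamma>0$ it is $(L,\gamma)$-row-dominated with
\[
L\le\frac{C}{r}\big(D^2\log(2WQ)+\log d\big).
\]
Every point outside $Z_r$ is regular, and $\Sigma_f$ avoids $Z_r$. The score consists of $O(QN)$ units, each evaluating a scalar function or solving one monotone scalar equation.
\end{theorem}

The construction is in Appendix~\ref{app:ibp}. For bounded depth and $WQ\le d^{O(1)}$, it attains the optimal order $\log d/r$ for each pixel separately. Some restriction on the classifier is necessary for this.

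\begin{theorem}\label{thm:row}
Let $d=2n$, where $n\ge64$ is a power of two. There are sets $A_+,A_-\subset\R^d$ at $\ell_\infty$ distance at least $\frac14$ such that every $C^2$ function $f:\R^d\to[-\frac14,\frac54]$ with $f\ge\frac34$ on $A_+$ and $f\le\frac14$ on $A_-$ satisfies $\sup_x\sum_{i,j}|H_{ij}(x)|\ge\sqrt n/4$.
\end{theorem}

Let $h$ be the indicator of the $\frac18$-neighborhood of $A_+$, and take $r=\frac1{10}$ and $\eta=\frac14$. If Theorem~\ref{thm:universal} held with row domination, then $\sum_{i,j}|H_{ij}|\le L\|w\|_1\le L^2$, which forces $L\ge n^{1/4}/2$. Thus the two meanings of diagonal domination have exponentially different prices. The example is Aaronson's forrelation \cite{aaronson}. The proof in Appendix~\ref{app:row} follows the second-order argument of Raz and Tal \cite{rt}, in Gaussian form (see also \cite{wu}).

\section{Conclusion}\label{sec:concl}
Under $\ell_\infty$ attacks, robust predictions can always be given robust saliency maps. The optimal price is a factor $\log d$ in the attack radius, with or without the label constraint, and it is attained by models with a diagonally dominated Hessian.

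The results have limits. They concern the gradients of a modified model, which depend on an auxiliary grid, and they do not address how plausible those maps look. The construction in Theorem~\ref{thm:universal} is not efficient in general. Our constants are too large to give useful numerical certificates at common image sizes. We leave open the optimal price for cosine distance under $\ell_\infty$ attacks, where we prove $O(d^{1/4}\log d)$, and the optimal price when the classifier is robust only in $\ell_2$.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
Put $\rho=r/2$. For $t\in\R^{2d}$, define the possibly empty box
\[
\Bx(t)=\prod_{i=1}^d\big[-\rho\lfloor t_{d+i}\rfloor,\ \rho\lfloor t_i\rfloor\big],
\]
which grows with $t$. The following lemma transfers domination from box coordinates to the input space. It will also be used for Theorem~\ref{thm:ibp}.

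\begin{lemma}\label{lem:stair}
Let $\beta\ge1$, $0<\eta\le\frac14$, and $K,G:\R^{2d}\to[0,1]$. Suppose $G$ is $C^2$, monotone and $(\beta,0)$-dominated, and
\begin{equation}\label{eq:sandwich}
K(t-\tfrac15\one)-\tfrac\eta2\le G(t)\le K(t+\tfrac15\one)+\tfrac\eta2\qquad\text{for all }t.
\end{equation}
Then there is a $C^2$ score $f$ satisfying Theorem~\ref{thm:universal}(ii), with $\gamma>0$ and $L\le C(\beta+\log(d/\eta))/r$. For each $x$ there are $t^-,t^+\in\R^{2d}$ such that
\[
x\in\Bx(t^\pm)\subseteq B(x,r),\qquad K(t^-)-\eta\le f(x)\le K(t^+)+\eta,
\]
and $\lfloor t^-\rfloor=\lfloor t^+\rfloor$ if $x\in Z_r$. If $G$ is $(\beta,0)$-row-dominated, then $f$ is $(L,\gamma)$-row-dominated.
\end{lemma}
\begin{proof}
Set
\[
p=\Big\lceil\log_2\frac{12\beta d^3}{\eta}\Big\rceil,\qquad\gamma=\frac{\eta}{2d^3\rho},\qquad L=\frac{6\beta+26p}{\rho}.
\]

\emph{The staircase.} Let $u(z)=\max\{0,2\sin2\pi z\}$ and $\psi=\lambda u^p/(1+u^p)$, with $\lambda$ chosen so that $\int_0^1\psi=1$. The function $\psi$ is $C^1$ and $1$-periodic, and $\psi=\psi'=0$ on $[\frac12,1]$. Within one period, $u\ge1$ exactly on $J=[\frac1{12},\frac5{12}]$. It follows that $2\le\lambda\le6$, and so
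\begin{equation}\label{eq:psi}
0\le\psi\le6,\qquad\psi\ge1\text{ on }J+\Z,\qquad\psi\le3\text{ off }J+\Z.
\end{equation}
Where $u>0$ we have $|\psi'|\le4\pi p\lambda u^{p-1}/(1+u^p)$. Considering $u\ge\frac12$ and $u<\frac12$ separately gives
\begin{equation}\label{eq:dpsi}
|\psi'|\le26p\,(\psi+6\cdot2^{-p}).
\end{equation}
Let $S(z)=\int_0^z\psi$. Then $\lfloor z\rfloor\le S(z)\le\lfloor z\rfloor+1$, and $S$ takes integer values on $\frac12\Z$. The function $S(z)+S(-z)$ is even, is $1$-periodic and equals $S(z)$ on $[0,\frac12]$, so it takes values in $[0,1]$.

\emph{The score.} Define
\[
\tau_i(x)=S(x_i/\rho)+\tfrac32,\qquad\tau_{d+i}(x)=S(-x_i/\rho)+\tfrac32,\qquad
f(x)=G(\tau(x))+\frac\eta{2d}\sum_{j=1}^{2d}\big(\tau_j(x)-\tfrac32\big),
\]
and put $t^\pm=\tau(x)\pm\frac15\one$. The last term of $f$ lies in $[0,\eta/2]$, so \eqref{eq:sandwich} gives the stated bounds on $f(x)$. The inclusions for $\Bx(t^\pm)$ follow from
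\[
\lfloor S(z)+\tfrac32\pm\tfrac15\rfloor\in\{\lfloor z\rfloor+1,\lfloor z\rfloor+2\}\subset[z,z+2].
\]
If $x\in Z_r$, each $\pm x_i/\rho$ is at distance less than $\frac1{12}$ from $\frac12\Z$. By \eqref{eq:psi}, each $\tau_j(x)$ is then within $\frac14$ of $\Z+\frac12$. Since $\frac14+\frac15<\frac12$, we get $\lfloor t^-\rfloor=\lfloor t^+\rfloor$.

\emph{Derivatives.} Fix $x$. If $\sin(2\pi x_i/\rho)\ge0$, put $j(i)=i$, $\zeta_i=x_i/\rho$ and $s_i=\psi(\zeta_i)$. Otherwise put $j(i)=d+i$, $\zeta_i=-x_i/\rho$ and $s_i=-\psi(\zeta_i)$. Of the two functions $\tau_i$ and $\tau_{d+i}$, the one other than $\tau_{j(i)}$ has vanishing first and second derivatives at $x$. With $q_i=\partial_{j(i)}G(\tau(x))+\eta/(2d)$, we therefore have
\begin{equation}\label{eq:chain}
g_i=\frac{q_is_i}{\rho},\qquad
H_{ik}=\frac1{\rho^2}\Big(s_is_k\,\partial_{j(i)}\partial_{j(k)}G+1_{\{i=k\}}\,q_i\psi'(\zeta_i)\Big).
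\end{equation}
To bound the $q_i$, consider $\mu(b)=\frac{d}{db}G(\tau(x)+b\one)=\|\nabla G(\tau(x)+b\one)\|_1$. Domination gives $|\mu'|\le\beta\mu$, so $\mu(b)\ge e^{-\beta|b|}\mu(0)$. As $\int_\R\mu\le1$, we get $\mu(0)\le\beta/2$. Hence $\sum_iq_i\le\beta$, and the choice of $p$ gives $6\cdot2^{-p}q_i/\rho\le\gamma$.

\emph{Domination.} By \eqref{eq:psi}, \eqref{eq:dpsi}, \eqref{eq:chain} and the domination of $G$, every $v\in\R^d$ satisfies
\[
|v^\top Hv|\le\frac1{\rho^2}\sum_iq_i\Big(6\beta|s_i|+26p\big(|s_i|+6\cdot2^{-p}\big)\Big)v_i^2\le L\sum_i(|g_i|+\gamma)v_i^2 .
\]
If $G$ is row-dominated, the coefficient of $v_i^2$ in the middle expression also bounds $\sum_k|H_{ik}|$. In either case $\|w\|_1\le6\beta/\rho+d\gamma\le L$.

\emph{Regularity.} If $x\notin Z_r$, some $\zeta_i$ lies in $J+\Z$. Then $|s_i|\ge1$, and $\|g\|_1\ge q_i/\rho\ge\eta/(2d\rho)=d^2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
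Let $K(t)=\sup_{\Bx(t)}h$, with $\sup\emptyset=0$. This function is monotone. Lemma~\ref{lem:monotone} with $n=2d$, $s=\frac1{10}$ and $\beta=10\ln(4d/\eta)$ gives a function $G$ satisfying \eqref{eq:sandwich}. Lemma~\ref{lem:stair} then gives a score satisfying (ii). Property (i) follows from $K(t^-)\ge h(x)$ and $K(t^+)\le\sup_{B(x,r)}h$. On $Z_r$ we have $K(t^-)=K(t^+)$, and this number is the supremum of $h$ over a nonempty set. That proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The set $\Sigma$ is nonempty and compact, and lies in the interior of the cube. Let $b_1,\dots,b_{2m}$ be the columns of a $d\times2m$ matrix whose first $2^{2m}$ rows are all the sign vectors and whose other rows vanish. Then
\begin{equation}\label{eq:l1copy}
\Big\|\sum_l\alpha_lb_l\Big\|_\infty=\sum_l|\alpha_l|\qquad\text{for all }\alpha\in\R^{2m}.
\end{equation}

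Starting anywhere on $\Sigma$, we walk along it in $m$ stages, each of duration $t_0=5R/m$. Suppose stage $j$ starts at $y$. Choose $e_j\in\operatorname{span}(b_{2j-1},b_{2j})$ with $\|e_j\|_\infty=1$ and $\nu(y)\cdot e_j=0$. Let $s=\operatorname{sign}\nu(y)$, so that $\nu(y)\cdot s=1$. Consider
\[
\dot z=e_j-\frac{\nu(z)\cdot e_j}{\nu(z)\cdot s}\,s,\qquad z(0)=y.
\]
The right side is continuous on the open set of interior points of the cube where $g\ne0$ and $\|\nu(z)-\nu(y)\|_1<\frac12$. It is orthogonal to $g(z)$, so every solution stays in $\Sigma$. The set $\{z\in\Sigma:\|\nu(z)-\nu(y)\|_1\le\frac13\}$ is a compact subset of this open set. By Peano's theorem, a solution therefore continues until time $t_0$ or until $\|\nu(z)-\nu(y)\|_1$ reaches $\frac13$. Up to that moment $|\nu(z)\cdot e_j|\le\frac13$ and $\nu(z)\cdot s\ge\frac23$, so
\[
\|\dot z-e_j\|_\infty\le\tfrac12 .
\]

If all $m$ stages lasted for time $t_0$, then by \eqref{eq:l1copy} the total displacement would have norm at least $mt_0-mt_0/2=5R/2$. This exceeds the diameter $2R$ of the cube. So in some stage $\nu$ moves by $\frac13$ along a curve in $\Sigma$ of $\ell_\infty$ length at most $3t_0/2<8R/m$. Cut this curve into $M=\lceil8R/(m\eps)\rceil$ arcs of length at most $\eps$. Between the endpoints of one of them, $\nu$ moves by at least $1/(3M)\ge\min\{1/3,\ m\eps/(48R)\}$. \qed

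\subsection{Proof of Theorem~\ref{thm:ibp}}\label{app:ibp}
Let $K(t)\in\{0,1\}$ be the upper output bound computed by IBP from the lower endpoints $-\rho\lfloor t_{d+i}\rfloor$ and the upper endpoints $\rho\lfloor t_i\rfloor$. The recursion makes sense even when the box is empty. We construct a row-dominated $G$ satisfying \eqref{eq:sandwich} with $\eta=\frac14$. If $K$ is constant, take $G=K$.

\emph{A monotone circuit.} For each neuron $v$ and each $1\le q\le Q$, consider the bits $[\overline z_v\ge q]$ and $[Q-\underline z_v\ge q]$. Their sums over $q$ are $\overline z_v$ and $Q-\underline z_v$. Each bit of an input neuron is constant or has the form $[t_j\ge n]$ with $n\in\Z$. For the other neurons, the recursion expresses both $\overline z_v$ and $Q-\underline z_v$ as nondecreasing functions of a nonnegative integer combination of earlier bits, with total weight at most $M=WQ$. After constants are removed, each such bit therefore has the form
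\[
b=\Big[\sum_la_lb_l\ge\theta\Big],\qquad a_l,\theta\text{ positive integers},\quad\theta\le\sum_la_l\le M.
\]
This circuit computes $K$ and has depth at most $D$.

\emph{Smooth gates.} Let $\sigma(u)=1/(1+e^{-u})$, $\alpha=1/(10D)$ and $\kappa=\ln(2M)/\alpha$. For an input bit $b=[t_j\ge n]$, put $F_b(t)=t_j-n$. For any other bit, define $F_b(t)$ by
\begin{equation}\label{eq:gate}
\sum_la_l\,\sigma\big(\kappa(F_{b_l}-F_b)\big)=\theta-\tfrac12 .
\end{equation}
As a function of $F_b$, the left side decreases from $\sum_la_l$ to $0$ with negative derivative. The solution is thus unique and smooth, and
\begin{equation}\label{eq:grad}
\nabla F_b=\sum_l\pi_l\nabla F_{b_l},\qquad
\pi_l=\frac{a_l\,\sigma'(\kappa(F_{b_l}-F_b))}{\sum_{l'}a_{l'}\,\sigma'(\kappa(F_{b_{l'}}-F_b))}.
\end{equation}
We claim that every bit of depth at most $k$ has three properties:
\begin{enumerate}
\item[(a)] $\nabla F_b$ is a probability vector;
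\item[(b)] $F_b\ge-k\alpha$ where $b=1$, and $F_b\le k\alpha$ where $b=0$;
\item[(c)] $|\partial_\delta\partial_jF_b|\le4\kappa k\,\partial_jF_b$ for all $j$ and all $\|\delta\|_\infty\le1$.
\end{enumerate}
They hold for input bits with $k=0$. Assume them for the inputs of a gate, with $k-1$ in place of $k$. Property (a) follows from \eqref{eq:grad}.

For (b), note that $\sigma(-\kappa\alpha)=1/(2M+1)$. If $b=1$, substituting $-k\alpha$ for $F_b$ makes the left side of \eqref{eq:gate} at least $\theta-\theta/(2M+1)>\theta-\frac12$. If $b=0$, substituting $k\alpha$ makes it at most $\theta-1+M/(2M+1)<\theta-\frac12$. Since the left side is decreasing, (b) follows.

For (c), use $|(\log\sigma')'|\le1$ and (a). In the direction $\delta$, the numerator and the denominator of $\pi_l$ both have logarithmic derivative at most $2\kappa$ in absolute value. Hence $|\partial_\delta\pi_l|\le4\kappa\pi_l$, and differentiating \eqref{eq:grad} proves (c).

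\emph{The score.} Let $F$ be the function of the output bit, and put $G=\sigma(20F)$. By (a), $G$ is monotone and $F(t+u\one)=F(t)+u$. By (b), $K(t-\frac15\one)=1$ implies $F(t)\ge\frac1{10}$, and $K(t+\frac15\one)=0$ implies $F(t)\le-\frac1{10}$. Since $\sigma(-2)<\frac18$, this gives \eqref{eq:sandwich}. By (a) and (c), $G$ is $(\beta,0)$-row-dominated with
\[
\beta=20+4\kappa D=20+40D^2\ln(2WQ).
\]

Apply Lemma~\ref{lem:stair}. It gives row domination with the stated $L$, and regularity outside $Z_r$. On $Z_r$ the score is within $\frac14$ of $0$ or $1$, so $\Sigma_f$ avoids $Z_r$. Soundness of IBP gives $K(t^-)\ge c(x)$. Monotonicity of IBP shows that $K(t^+)$ is at most the upper output bound for $B(x,r)$, which equals $c(x)$ when $x$ is certified. Hence $|f(x)-c(x)|\le\frac14$ at such points. The score uses at most $2QN$ gates, $2d$ staircases and the output unit. \qed

\subsection{Proof of Theorem~\ref{thm:row}}\label{app:row}
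Let $U$ be the orthogonal $n\times n$ Hadamard matrix, whose entries are $\pm n^{-1/2}$. For $x=(x',x'')\in\R^{2n}$, put $\Phi(x)=x'^\top Ux''/n$, and define
\[
A_\pm=\big\{x:\ \|x'\|_2\le2\sqrt n,\ \|x''\|_2\le2\sqrt n,\ \pm\Phi(x)\ge\tfrac12\big\}.
\]
For $x\in A_+$ and $y\in A_-$, the Cauchy--Schwarz inequality gives $1\le\Phi(x)-\Phi(y)\le4\|x-y\|_\infty$.

Let $\Lambda=\sup_x\sum_{i,j}|H_{ij}(x)|$, which we may assume to be finite. For $s\in[-1,1]$, let $X_s$ be a centered Gaussian vector with covariance
$\left(\begin{smallmatrix}I&sU\\sU^\top&I\end{smallmatrix}\right)$.
Then $X_{\pm1}$ has the law of $(X,\pm U^\top X)$ with $X$ standard Gaussian. It lies in $A_\pm$ whenever $\|X\|_2^2/n\in[\frac12,\frac32]$. By Chebyshev's inequality this fails with probability at most $8/n\le\frac18$. Therefore $\E f(X_1)\ge\frac58$ and $\E f(X_{-1})\le\frac38$.

The Gaussian interpolation formula, valid for $C^2$ functions with bounded second derivatives, gives
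\[
\frac d{ds}\E f(X_s)=\sum_{i,j=1}^nU_{ij}\,\E H_{i,n+j}(X_s).
\]
Since $H$ is symmetric, the right side is at most $\Lambda/(2\sqrt n)$ in absolute value. Integrating over $[-1,1]$ gives $\frac14\le\Lambda/\sqrt n$. \qed

\end{document}
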